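# The Pedestal Error of Narrowly Tuned Population Codes, from One Inequality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Population Coding, Fisher Information, Discrimination Error, Tuning Width, Minorization

## Abstract

Adding neurons does not always make a population code reliable. Berens et al. studied $N$ independent neurons with a positive baseline rate, Poisson-like Gaussian noise and tuning width $c/N$. They concluded that, at fixed decoding time, the discrimination error of an ideal observer saturates at a positive pedestal. Here I give a short proof. The derivative of the log-likelihood with respect to any firing rate is bounded from below, whatever the response. Hence a fixed fraction of trials is distributed exactly like spontaneous activity, and on these trials the observer must guess. The same inequality shows that the neurometric function reaches the pedestal at a stimulus difference $O(1/N)$ and that its integral converges. The lower bound has the original form, with an explicit constant independent of $N$. This constant depends on the firing rates and the decoding time, and no single constant can serve for all decoding times.

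## Introduction

A population code can be judged by its Fisher information or by the error of an ideal observer. When spikes are scarce, the two criteria can favor very different codes (1–3). Berens et al. (1) made this conflict explicit for orientation discrimination. They found numerically that the Fisher-optimal tuning width scales as $1/N$. Taking this scaling as their premise, they argued that the discrimination error levels off at a pedestal $P$ with

$$P\ \ge\ 1-\Psi\left(a\lambda_2\sqrt{T/\lambda_1}\right). \tag{1}$$

In this bound $\lambda_1$ is the baseline rate, $\lambda_2$ the gain, $T$ the decoding time and $\Psi$ the standard normal distribution function. The constant $a$ does not depend on $N$.

Their derivation introduces a second population with additive noise, asserts that it discriminates at least as well as the first, and estimates its discriminability index. The comparison between the populations is not proved, and it fails for sufficiently short decoding times (SI Discussion). A separate argument treats the saturation of the neurometric function.

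This paper has two goals. The first is to prove eq. (1) directly from the response density, using one derivative and one sum. The second is to obtain the saturation from the same derivative. No auxiliary noise model, discriminability index or divergence inequality enters either proof.

## Results

### Discrimination by a narrowly tuned population

The model is that of (1) with independent neurons (Materials and Methods). Tuning functions have width $w$ and spacing $\Delta\phi=2\pi/N$. The minimum discrimination error for two stimuli is

$$\mathrm{MDE}(\theta,\theta')=\frac12\int\min\big(p(\mathbf r|\theta),\,p(\mathbf r|\theta')\big)\,d\mathbf r .$$

The *phases* $u,v\in[0,1)$ of the stimuli are the fractional parts of $\theta/\Delta\phi$ and $\theta'/\Delta\phi$. They locate each stimulus between two neighboring preferred orientations.

**Theorem.** *Fix $\lambda_1,\lambda_2,T,c>0$ in this model, and put*

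$$S=1+\frac{c}{2\sqrt\pi},\qquad \beta=\frac{\lambda_2}{2}\Big(T+\frac1{\lambda_1}\Big),\qquad a=\sqrt{\frac{S\,(\lambda_1+1/T)}{\lambda_2}} .$$

*(i) If $w\le c/N$, then for every $N$ and every pair of stimuli,*

$$\mathrm{MDE}(\theta,\theta')\ \ge\ \tfrac12e^{-\beta S}\ \ge\ 1-\Psi\left(a\lambda_2\sqrt{T/\lambda_1}\right)>0. \tag{2}$$

*(ii) If $w=c/N$, there is a continuous function $P(u,v)$, independent of $N$, with the following property. For each $\varepsilon>0$ there is an integer $M$ such that, for all large $N$ and all stimuli at least $2M\Delta\phi$ apart,*

$$|\mathrm{MDE}(\theta,\theta')-P(u,v)|\le\varepsilon .$$

*(iii) If $w=c/N$, the pedestal error $P=\int_0^1\!\int_0^1P(u,v)\,du\,dv$ satisfies eq. (1), and the integrated error $\mathrm{IMDE}$ tends to $\pi P$ as $N\to\infty$. For each tolerance $\varepsilon>0$, the saturation point $\Delta\theta_S$ and the area $A_{\mathrm{IR}}$ of the initial region are $O(1/N)$.*

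The reason for part (i) is the pointwise inequality

$$p(\mathbf r|\theta)\ \ge\ e^{-\beta S}\,p_0(\mathbf r)\qquad\text{for all }\mathbf r\text{ and }\theta, \tag{3}$$

where $p_0$ is the response density with all neurons at baseline (see SI Text for the proofs). Each unit of activation lowers the log-likelihood of any response by at most $\beta$, and a stimulus evokes at most $S$ units in the whole population. The response can therefore be generated by first tossing a coin. With probability $e^{-\beta S}$, the stimulus is ignored and the response is drawn from $p_0$.

### Consequences for Fisher-optimal codes

The hypothesis of part (i) need not be taken from simulations.

**Proposition.** *Let $N\ge3$. If the tuning exponent minimizes the average inverse Fisher information among all exponents $k\ge1$, then $w\le c/N$, where $c$ depends only on $\lambda_2/\lambda_1$.*

Eqs. (2) and (3) thus apply to these Fisher-optimal codes. Eq. (3) also bounds the reconstruction error. An estimate independent of a uniform stimulus has mean squared circular error $\pi^2/3$, so every decoder has mean squared error at least $e^{-\beta S}\pi^2/3$, for all $N$.

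## Discussion

The pedestal has a simple cause: with width $c/N$, the total evoked activity stays bounded, and bounded activity leaves no trace on a fixed fraction of trials. The equality of variance and mean, which the original argument sought to remove, is what makes this proof work. With additive noise the derivative of the log-likelihood is linear in the response and unbounded below. With Poisson-like noise it is a square minus a constant.

The saturation result is due to Berens et al. (1). From their argument I retain the Gaussian envelope of the tuning function, the comparison of a sum with an integral, and the restriction to neurons near each stimulus. All three are justified below. They treat the pedestal as a constant level, while parts (ii) and (iii) make its dependence on the phases explicit. Like their analysis, these two parts assume $w=c/N$. Their six-neuron formula for $P$ is a numerical approximation and is not claimed here.

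The idea closest to eq. (3) is that Poisson neurons without baseline activity may all stay silent. Yaeli and Meir (3) use it in the limit of vanishing width. Kim, Fiete and Schwab (4) use it to estimate the reconstruction error, and turn to a different heuristic when the baseline is positive. Eq. (3) replaces silence by spontaneous activity and holds for Gaussian responses. Inequalities of this type are known as Doeblin minorizations, and their interpretation as erasures is standard (5). Ost and Reynaud-Bouret (6) bound the discrimination error of Poisson neurons with two-valued tuning by another route: they compute a Kullback–Leibler divergence and apply a general testing inequality. The pointwise bound makes both steps unnecessary here.

## Materials and Methods

### Population model

Stimuli lie on a circle of length $2\pi$, and neuron $i$ prefers $\phi_i=i\Delta\phi$. Its rate is $f_i(\theta)=\lambda_1+\lambda_2x_i(\theta)$, with activation

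$$x_i(\theta)=b(\theta-\phi_i),\qquad b(t)=\left(\tfrac12+\tfrac12\cos t\right)^k .$$

The tuning width is $w=2/\sqrt k$. For any finite vector $x$ of nonnegative activations, $p_x$ denotes the density of independent Gaussian responses $r_i$ with mean and variance both equal to

$$\mu_i=T(\lambda_1+\lambda_2x_i).$$

Thus $p(\mathbf r|\theta)=p_{x(\theta)}(\mathbf r)$. I write $|x|=\sum_i|x_i|$.

### Error measures

Angle brackets denote the average over a uniform $\theta$. The neurometric function and the integrated error are

$$m(\Delta\theta)=\langle\mathrm{MDE}(\theta,\theta+\Delta\theta)\rangle,\qquad \mathrm{IMDE}=\int_0^\pi m(t)\,dt .$$

For a tolerance $\varepsilon>0$, the saturation point and the area of the initial region are

$$\Delta\theta_S=\inf\{t\ge0: m(t)\le P+\varepsilon\},\qquad A_{\mathrm{IR}}=\int_0^{\Delta\theta_S}\big(m(t)-P\big)\,dt .$$

The Fisher information of the model is

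$$J_\theta=\sum_i h\big(f_i(\theta)\big)\,b'(\theta-\phi_i)^2,\qquad h(f)=\lambda_2^2\Big(\frac Tf+\frac1{2f^2}\Big).$$

A Fisher-optimal code minimizes $\langle1/J_\theta\rangle$.

# Supporting Information

## SI Text

This section proves the three parts of the Theorem in order, and then the Proposition.

### Preliminary remarks

*One derivative.* The log-density of a Gaussian with mean and variance $\mu$ is $r-\frac{r^2}{2\mu}-\frac\mu2-\frac12\log(2\pi\mu)$. Since $\mu_i\ge T\lambda_1$,

$$\frac{\partial}{\partial x_i}\log p_x(\mathbf r)=\frac{T\lambda_2}{2}\left(\frac{r_i^2}{\mu_i^2}-1-\frac1{\mu_i}\right)\ \ge\ -\beta .$$

Raising the activations one at a time gives

$$p_x\ \ge\ e^{-\beta|x-y|}\,p_y\qquad\text{whenever } x_i\ge y_i\ge0\text{ for all }i. \tag{S1}$$

*One sum.* For $0\le s<\pi/2$, integrating $\tan s\ge s$ gives $\cos s\le e^{-s^2/2}$. Hence $b(t)=\cos^{2k}(t/2)\le e^{-t^2/w^2}$ for $|t|\le\pi$. The samples of a nonnegative unimodal function on a grid sum to at most its maximum plus its integral divided by the grid spacing. For $w\le c/N$ this yields

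$$|x(\theta)|\ \le\ 1+\frac{\sqrt\pi\,w}{\Delta\phi}\ \le\ S. \tag{S2}$$

### The error does not vanish: part (i)

Eq. (S1) with $y=0$ and eq. (S2) give eq. (3). Both densities in the definition of the MDE are therefore at least $e^{-\beta S}p_0$, and so

$$\mathrm{MDE}(\theta,\theta')\ \ge\ \tfrac12\int e^{-\beta S}p_0\ =\ \tfrac12e^{-\beta S}.$$

The second inequality of eq. (2) is the normal tail bound $1-\Psi(z)\le\frac12e^{-z^2/2}$ at $z=\sqrt{2\beta S}=a\lambda_2\sqrt{T/\lambda_1}$. ∎

### Finitely many neurons approximate the pedestal: part (ii)

Let $E(x,y)=\frac12\int\min(p_x,p_y)$. This error is unchanged by relabeling neurons, or by adding neurons with zero activation in both $x$ and $y$.

Use eq. (S1) to compare two vectors $x,x'$ with their coordinatewise minimum. It gives $\int\min(p_x,p_{x'})\ge e^{-\beta|x-x'|}$, and hence $\frac12\int|p_x-p_{x'}|\le\beta|x-x'|$. Consequently

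$$|E(x,y)-E(x',y')|\ \le\ \beta\big(|x-x'|+|y-y'|\big). \tag{S3}$$

Now let $w=c/N$ and $M\ge1$. For $\theta=(n+u)\Delta\phi$ with phase $u$, call the neurons $n+j$ with $-M<j\le M$ the *window* of $\theta$. As $N\to\infty$, their activations converge uniformly in $u$:

$$x_{n+j}(\theta)=\left(\cos\frac{\pi(j-u)}N\right)^{8N^2/c^2}\longrightarrow\ g_u(j)=e^{-(2\pi(j-u)/c)^2}.$$

By the Gaussian envelope, the activations outside the window sum to at most

$$\tau_M=2\sum_{j\ge M}e^{-(2\pi j/c)^2}.$$

The same bound holds for the values $g_u(j)$ outside the window.

Take two disjoint groups of $2M$ neurons, each indexed by $-M<j\le M$, and set

$$P_M(u,v)=E\big((g_u,0),(0,g_v)\big).$$

By eq. (S3), $P_M$ is continuous and $|P_{M'}-P_M|\le2\beta\tau_M$ for $M'\ge M$. So $P_M$ converges uniformly to a continuous function $P(u,v)$ and lies within $2\beta\tau_M$ of it.

Stimuli at least $2M\Delta\phi$ apart have disjoint windows. Replace the activations of each stimulus by their limits inside its window and by zero outside. This turns the MDE into $P_M(u,v)$, so eq. (S3) gives

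$$|\mathrm{MDE}(\theta,\theta')-P(u,v)|\ \le\ 4\beta\tau_M+o(1),$$

uniformly over such pairs as $N\to\infty$. Choose $M$ with $4\beta\tau_M<\varepsilon$. ∎

### Saturation of the neurometric function: part (iii)

Take $\varepsilon$, $M$ and a large $N$ as in part (ii). Let $I\subset[2M\Delta\phi,\pi]$ be an interval of length $\Delta\phi$. Draw $\theta$ uniformly from the circle and, independently, $\Delta\theta$ uniformly from $I$. The phases of $\theta$ and $\theta+\Delta\theta$ are then independent and uniform. By part (ii), the average of $m$ over $I$ is within $\varepsilon$ of $P$.

The first such interval therefore contains a point with $m\le P+\varepsilon$, so

$$\Delta\theta_S\le(2M+1)\Delta\phi,\qquad 0\le A_{\mathrm{IR}}\le\Delta\theta_S/2 .$$

Such intervals also tile $[0,\pi]$ apart from a set of length at most $(2M+1)\Delta\phi$, so

$$|\mathrm{IMDE}-\pi P|\ \le\ \pi\varepsilon+(2M+1)\Delta\phi .$$

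Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\mathrm{IMDE}\to\pi P$. Since $\mathrm{IMDE}/\pi$ obeys the lower bounds in eq. (2), so does $P$. ∎

### Width of Fisher-optimal codes: the Proposition

The weights $h(f_i)$ in $J_\theta$ lie between $h_-=h(\lambda_1+\lambda_2)$ and $h_+=h(\lambda_1)$, and $h_+/h_-\le(1+\lambda_2/\lambda_1)^2$.

For $k\ge1$ and $s=\sin^2(t/2)$,

$$b'(t)^2=k^2s(1-s)^{2k-1}\le k^2se^{-ks}\le k .$$

Thus $|b'|\le2/w$. Because $\int_{-\pi}^{\pi}|b'|=2$, Jensen's inequality gives

$$\langle1/J_\theta\rangle\ \ge\ \frac1{\langle J_\theta\rangle}\ \ge\ \frac{\pi w}{2h_+N}.$$

Compare this with the code $k=N^2$. Every stimulus has a preferred orientation at a distance $t\in[\pi/N,2\pi/N]$, where

$$|b'(t)|\ \ge\ N^2\cos^{2N^2}\!\Big(\frac\pi N\Big)\sin\frac{\pi}{2N}\ \ge\ \gamma N,\qquad \gamma=\inf_{n\ge3}\cos^{2n^2}\!\Big(\frac\pi n\Big).$$

Here $\gamma>0$, since the terms are positive and tend to $e^{-\pi^2}$. This code has $\langle1/J_\theta\rangle\le1/(h_-\gamma^2N^2)$. An optimal code does at least as well, so its width satisfies

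$$w\ \le\ \frac{2(1+\lambda_2/\lambda_1)^2}{\pi\gamma^2}\cdot\frac1N .\qquad∎$$

## SI Discussion

The main text of (1) requires only that $a$ be independent of $N$, and this is what the Theorem proves. The supplement of (1) also gives the value $a_0=\frac12\big(1+c/\sqrt{8\pi}\big)^{1/2}$. The remarks below concern that value and are not needed for the Theorem.

### No constant serves for all decoding times

Fix $c,\lambda_1,\lambda_2$. Each $P_M(u,v)$, and hence $P(u,v)$, is at most the error of the best classifier that reads only neuron $j=0$ of the first group. After division by $\sqrt T$, this neuron's response is $\mathcal N(\sqrt Tf,f)$, with $f=\lambda_1$ or $f=\lambda_1+\lambda_2g_u(0)$.

As $T\to0$, these densities converge in $L^1$ to centered Gaussians with different variances, which can be told apart better than by chance. By dominated convergence,

$$\limsup_{T\to0}P<\tfrac12 .$$

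For any fixed $a$, however, the right side of eq. (1) tends to $\frac12$. So eq. (1) with $a=a_0$, or with any other fixed constant, is false for small $T$. The error of the additive-noise population of (1) also tends to $\frac12$, because its squared discriminability is proportional to $T$. It is therefore not a lower bound on the MDE in general.

### The firing rates of the original model

Berens et al. use $\lambda_1=5$ Hz, $\lambda_2=45$ Hz and $T\ge10$ ms. On this whole range $a^2\le7S/3$, so eq. (1) holds with one constant that depends on $c$ alone. Moreover $S\le4\sqrt2\,a_0^2$, which gives $a\le a_0$ for $T\ge340$ ms. For these times eq. (2) implies the bound with the original constant.

### Arbitrary firing rates

When the gain is small, the dependence on $\lambda_2$ stated in (1) is better than that in eq. (2). It can be retained at the cost of a factor independent of $N$ and $T$, by comparing densities pointwise once more.

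Let $w\le c/N$, and let $q_x$ be the additive-noise density of (1), with means $\mu_i$ and variances $T\lambda_1$. Lowering a variance lowers the exponential factor of a Gaussian density. For $x=x(\theta)$, therefore,

$$p_x\ \ge\ \prod_i\Big(1+\frac{\lambda_2x_i}{\lambda_1}\Big)^{-1/2}q_x\ \ge\ e^{-S\lambda_2/(2\lambda_1)}\,q_x .$$

The additive model has error $1-\Psi(d'/2)$, with $d'^2=(T\lambda_2^2/\lambda_1)\sum_i\big(x_i(\theta)-x_i(\theta')\big)^2$. Eq. (S2) applied to $b^2$ gives $\sum_ix_i(\theta)^2\le4a_0^2$, so $d'^2\le8a_0^2T\lambda_2^2/\lambda_1$. For all positive rates and times it follows that

$$\mathrm{MDE}(\theta,\theta')\ \ge\ e^{-S\lambda_2/(2\lambda_1)}\left[1-\Psi\left(\sqrt2\,a_0\lambda_2\sqrt{T/\lambda_1}\right)\right].$$

The $\sqrt2$ restores a factor of 2 that is dropped in the last line of the estimate of $d'^2$ in (1).
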